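# Directional Derivatives of Minimal Time Functions Associated with Closed Convex Graphs: Exact Conditions on the Spaces for Compact Dynamics and for Fréchet Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a set-valued mapping with closed convex graph between Hausdorff topological vector spaces $E$ and $F$, and let $\Omega\subset F$ be convex. The *tangent formula* identifies the positive part of the directional derivative of the minimal time function $\mathcal T_{M,\Omega}$ with the minimal time function of the tangent cone to the graph of $M$, or of its enlargement. For a nonzero Fréchet space $F$, we prove that it holds for all $M$, all closed convex $\Omega$, and all core points of $\operatorname{dom}\mathcal T_{M,\Omega}$ if and only if every closed convex absorbing subset of $E\times F$ projects onto a subset of $E$ with lower semicontinuous gauge. Neither local convexity of $E$ nor boundedness of $\Omega$ is assumed. For locally convex $E$, the criterion becomes barrelledness when $E$ is metrizable, and Šmulian's intersection condition in $E^*$ when $F$ is separable or is a weakly compactly generated Banach space. A Banach space $F$ satisfies the criterion with every $\ell^\infty$-barrelled $E$ exactly when it has Corson's property (C). For compact $\Omega$ and core points on the graph, we obtain an exact criterion for arbitrary $E$ and $F$ with $F^*\ne\{0\}$. These results correct and extend a theorem of Bounkhel (2013).

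## 1. Introduction

Consider real Hausdorff topological vector spaces $E$ and $F$, a mapping $M:E\rightrightarrows F$ with nonempty closed convex graph, and a nonempty convex set $\Omega\subset F$. Their minimal time function is
$$\mathcal T_{M,\Omega}(x,y):=\inf\{t\ge0: M(x)\cap(y+t\Omega)\neq\emptyset\}.\tag{1}$$
When $\Omega$ is the unit ball of a norm, this is the distance from $y$ to $M(x)$.

For $\bar z\in\operatorname{gph}M$, let $\tilde T_M$ be the mapping whose graph is the tangent cone $T(\operatorname{gph}M;\bar z)$. The main theorem of Bounkhel [1, Theorem 8] asserts that
$$\mathcal T'_{M,\Omega}(\bar z;\cdot)=\mathcal T_{\tilde T_M,\Omega},\tag{2}$$
$$T(\operatorname{gph}M;\bar z)=\{u:\mathcal T'_{M,\Omega}(\bar z;u)=0\},\tag{3}$$
whenever $E\times F$ is locally convex, $\Omega$ is bounded, and $\bar z\in\operatorname{core}(\operatorname{dom}\mathcal T_{M,\Omega})$. The case of the distance to a fixed convex set is in [2].

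The accompanying subdifferential formulas are well understood. They are known in Banach spaces [3, 4], for unbounded dynamics [5], without calmness [6], and in locally convex spaces when $0\in\operatorname{int}\Omega$ [7]. To pass from them to (2), one needs the directional derivative to be lower semicontinuous. The usual sufficient condition is continuity of the function at $\bar z$ [8]. For barrelled $E$, Fréchet $F$, and closed $\Omega$, continuity at core points follows from the Robinson–Ursescu theorem [9, 10], and we claim no novelty for that case. The core condition alone is insufficient: (2) and (3), as stated in [1], can fail even when $E$ is normed, $F=\mathbb R$, and $\Omega=[-1,1]$ (Example 9).

We find the conditions on the spaces that are both necessary and sufficient. They are expressed through *admissible pairs* (Definition 1). All the following statements concern core points of $\operatorname{dom}\mathcal T_{M,\Omega}$.

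1. If $F^*\neq\{0\}$, then (2) holds for all $M$ and all compact convex $\Omega$ exactly when $(E\times F,\mathbb R)$ is admissible (Theorem 11). Neither space has to be locally convex.
2. If $F\neq\{0\}$ is Fréchet, then (2) and its counterpart outside the graph hold for all $M$ and all closed convex $\Omega$ exactly when $(E,F)$ is admissible (Theorems 12 and 15). For Banach $F$, the ordinary distance to $M(x)$ already detects every failure of admissibility.
3. For locally convex $E$ and Fréchet $F$, admissibility has a dual characterization (Theorem 16). It leads to barrelledness, Šmulian's condition, and Corson's property (C) in the cases listed in Theorem 17. In particular, the formulas hold in some Mackey spaces where $\mathcal T_{M,\Omega}$ can be finite and nowhere continuous (Example 20).
4. If $E$ and $F\neq\{0\}$ are normed, then (2) holds for all $M$ and all bounded convex $\Omega$, closed or not, exactly when $E$ is barrelled and $\dim F<\infty$ (Corollary 13 and Theorem 17).

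The necessity in item 2 uses points outside the graph or, alternatively, lower semicontinuity of the derivative on the graph. Corollary 18 gives cases in which (2) alone forces admissibility. We do not claim this for every pair.

The classification is modelled on the linear closed graph theorems of Mahowald [11], Kalton [12], and Marquina [13]. The comparison of closures with algebraic closures goes back to De Wilde and Houet [14] and Valdivia [15].

Section 2 introduces admissible pairs. Sections 3 and 4 treat points on and outside the graph, respectively. Section 5 applies the results to classical classes of spaces.

## 2. Notations and Preliminaries

All spaces are real Hausdorff topological vector spaces. Fréchet spaces are locally convex. Duals carry the weak\* topology. A *barrel* is a closed convex symmetric absorbing set. Sublinear functions are always finite, and "l.s.c." means lower semicontinuous. We write $\rho_A$, $\sigma_A$, and $\psi_A$ for the gauge, support function, and indicator function of $A$.

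For a convex set $S$ and $\bar z\in S$, the tangent cone is $T(S;\bar z):=\operatorname{cl}\mathbb R_+(S-\bar z)$, and the normal cone $N(S;\bar z)$ is its negative polar. The core of $S$ consists of the points $a$ for which $S-a$ is absorbing. If $a\in\operatorname{core}S$ and $b\in S$, then $[a,b)\subset\operatorname{core}S$.

Let $f$ be convex with values in $\mathbb R\cup\{+\infty\}$, and let $z\in\operatorname{core}(\operatorname{dom}f)$. Then $f$ is continuous at $z$ along every line, and
$$f'(z;u):=\lim_{t\downarrow0}t^{-1}[f(z+tu)-f(z)]$$
is sublinear in $u$. Its continuous linear minorants form $\partial f(z)$. Hence, in a locally convex space,
$$f'(z;\cdot)\text{ is l.s.c.}\iff f'(z;\cdot)=\sigma_{\partial f(z)}.\tag{4}$$

**Definition 1.** Let $\pi:X\times G\to X$ be the projection. The pair $(X,G)$ is *admissible* if every closed convex absorbing set $A\subset X\times G$ satisfies
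$$\theta\operatorname{cl}(\pi A)\subset\pi A,\qquad\forall\theta\in[0,1).\tag{5}$$

Condition (5) says that $\rho_{\pi A}=\inf_w\rho_A(\cdot,w)$ is l.s.c. So $(X,G)$ is admissible exactly when $\inf_wg(\cdot,w)$ is l.s.c. for every l.s.c. sublinear $g\ge0$ on $X\times G$.

If $(X,G)$ is admissible and $G^*\ne\{0\}$, then $(X,\mathbb R)$ is admissible. To see this, replace a function $g(x,t)$ by $g(x,\langle w^*,w\rangle)$ with $w^*\neq0$.

The first lemma shows that it is enough for the projection to be absorbing. Its proof adapts the successive approximations of [9, 10], without using neighborhoods in $X$ to control the errors.

**Lemma 2.** *Let $G$ be Fréchet and $(X,G)$ admissible. If $C\subset X\times G$ is closed and convex, $a\in\operatorname{core}(\pi C)$, and $b\in\operatorname{cl}(\pi C)$, then $[a,b)\subset\pi C$.*

*Proof.* After a translation, $a=0$ and $(0,0)\in C$. Choose a base $(V_n)$ of convex symmetric neighborhoods of zero in $G$ with $2V_{n+1}\subset V_n$, and put
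$$A_n:=\operatorname{cl}\big(C+\{0\}\times V_n\big).$$
These closed convex sets decrease, and their intersection is $C$ because $C$ is closed. They are also absorbing. Indeed, given $(x,w)$, there are $s>0$ and $w_0$ with $s(x,w_0)\in C$. Then $t(x,w)=t(x,w_0)+(0,t(w-w_0))\in A_n$ for small $t>0$.

Fix $\theta\in(0,1)$, write $\theta=\prod_n\theta_n$ with $\theta_n\in(0,1)$, and set $x_n:=\theta_1\cdots\theta_nb$. Since $b\in\operatorname{cl}(\pi A_1)$, condition (5) gives $w_1$ with $(x_1,w_1)\in A_1$.

Suppose that $(x_n,w_n)\in A_n$. Every neighborhood of $x_n$ then contains a point $x$ such that $(x,w)\in C$ for some $w\in w_n+2V_n$. Thus $x_n$ lies in the closure of the projection of the closed convex absorbing set
$$A_{n+1}\cap\big(X\times\operatorname{cl}([0,1]w_n+2V_n)\big).$$
By (5), there is $w_{n+1}$ such that
$$(x_{n+1},w_{n+1})\in A_{n+1},\qquad w_{n+1}=\lambda_nw_n+v_n,\quad\lambda_n\in[0,1],\quad v_n\in3V_n.$$

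With $v_0:=w_1$, we have $w_{n+1}=\sum_{i=0}^n(\lambda_{i+1}\cdots\lambda_n)v_i$. The series $\sum v_i$ converges absolutely for every continuous seminorm. Each coefficient lies in $[0,1]$ and converges as $n\to\infty$. By completeness and dominated convergence, $w_n$ converges to some $w$. Therefore $(\theta b,w)\in\bigcap_nA_n=C$. $\square$

**Lemma 3.** *Let $G$ be Fréchet and $(X,G)$ admissible. Let $\Phi:X\times G\to\mathbb R\cup\{+\infty\}$ be convex and l.s.c., and assume that $v:=\inf_w\Phi(\cdot,w)$ never equals $-\infty$. Then $v$ is l.s.c. at every point of $\operatorname{core}(\operatorname{dom}v)$.*

*Proof.* Let $b\in\operatorname{core}(\operatorname{dom}v)\cap\operatorname{cl}\{v<\alpha\}$. We must show that $v(b)\le\alpha$. Moving a point of $\{v<\alpha\}$ slightly towards $b$, we find $a\in\operatorname{core}(\operatorname{dom}v)$ with $v(a)<\alpha$. Hence $a\in\operatorname{core}\{v<\alpha\}$.

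The set $C:=\{\Phi\le\alpha\}$ satisfies $\{v<\alpha\}\subset\pi C\subset\{v\le\alpha\}$. Lemma 2 gives $v\le\alpha$ on $[a,b)$, and continuity along lines gives $v(b)\le\alpha$. $\square$

**Lemma 4.** *The following are equivalent.*

1. *The pair $(X,\mathbb R)$ is admissible.*
2. *Every finite pointwise limit of a sequence of l.s.c. sublinear functions on $X$ is l.s.c.*
3. *Assertion 2 holds for decreasing sequences of nonnegative functions.*

*Under these conditions, if a convex function $f:X\to\mathbb R\cup\{+\infty\}$ is l.s.c. at every point of $\operatorname{core}(\operatorname{dom}f)$, then $f'(z;\cdot)$ is l.s.c. for every such point $z$.*

*Proof.* $1\Rightarrow2$. Let $p_n\to p$. Replacing $p_n$ by $\sup_{m\ge n}p_m$, we may assume that the sequence decreases. The function
$$g(x,t):=\sup_n\,[p_n(x)-t/n]\tag{6}$$
is finite, sublinear, and l.s.c., and $g(x,t)\ge p(x)$. For fixed $x$ and $N$, we have $g(x,t)\le p_N(x)$ for all large $t$. Thus
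$$p(x)=\inf_tg(x,t)=\lim_{t\to+\infty}g(x,t),\tag{7}$$
and Lemma 3 applies.

The implication $2\Rightarrow3$ is trivial.

$3\Rightarrow1$. For an l.s.c. sublinear $g\ge0$ on $X\times\mathbb R$, put
$$p_n(x):=\min_t\,[g(x,t)+|t|/n].\tag{8}$$
For $\alpha\ge0$, the set $\{p_n\le\alpha\}$ is the projection of a closed subset of $X\times[-n\alpha,n\alpha]$, so it is closed. The sublinear functions $p_n$ decrease to $\inf_tg(\cdot,t)$, which is therefore l.s.c.

For the last assertion, we may assume that $z=0$ and $f(0)=0$. Put $p:=f'(0;\cdot)$. It suffices to show that $p(u)\le\alpha$ whenever $u\in\operatorname{cl}\{p<\alpha\}$. Choose $u_0$ with $p(u_0)<\alpha$, and define
$$A_n:=\operatorname{cl}\{h:nf(h/n)\le\alpha\}-u_0,\qquad A:=\bigcup_nA_n.$$
The sets $A_n$ are closed, convex, and increasing. They are absorbing for large $n$, since then $u_0/n\in\operatorname{core}(\operatorname{dom}f)$ and $f(u_0/n)<\alpha/n$.

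If $h\in u_0+A$, then for large $m$ the point $h/m$ belongs to both $\operatorname{core}(\operatorname{dom}f)$ and $\operatorname{cl}\{f\le\alpha/m\}$. Hence $p(h)\le mf(h/m)\le\alpha$. We obtain
$$\{p<\alpha\}\subset u_0+A\subset\{p\le\alpha\}.$$
By assertion 3, $\rho_A=\lim_n\rho_{A_n}$ is l.s.c., so $\rho_A(u-u_0)\le1$. Thus $[u_0,u)\subset u_0+A$, and $p(u)\le\alpha$. $\square$

**Lemma 5.** *Let $G$ be Fréchet and $(X,G)$ admissible.*

1. *The pair $(X\times H,G)$ is admissible for every Fréchet space $H$.*
2. *If $(X,\mathbb R)$ is admissible, so is $(X,G\times\mathbb R)$.*

*Proof.* 1. Let $g\ge0$ be l.s.c. and sublinear on $X\times H\times G$, and put $v(x,y):=\inf_wg(x,y,w)$. By Lemma 3, $v(\cdot,y)$ is l.s.c. for each $y$. The function $g(0,\cdot,0)$ is continuous because $H$ is barrelled. The inequality
$$v(x',y')\ge v(x',y)-g(0,y-y',0)$$
now shows that $v$ is l.s.c.

2. Let $g\ge0$ be l.s.c. and sublinear on $X\times G\times\mathbb R$. As in (8), the function $g_n(x,w):=\min_t[g(x,w,t)+|t|/n]$ is l.s.c. and sublinear. Hence $\inf_wg_n(\cdot,w)$ is l.s.c. These functions decrease to $\inf_{w,t}g(\cdot,w,t)$, and Lemma 4 applies. $\square$

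## 3. Points on the Graph

From now on, $M$ denotes a mapping with nonempty closed convex graph and $\Omega$ a nonempty convex subset of $F$. Then $\mathcal T_{M,\Omega}$ is convex, because $s\Omega+t\Omega=(s+t)\Omega$ for $s,t\ge0$. A *core point* means a point of $\operatorname{core}(\operatorname{dom}\mathcal T_{M,\Omega})$. The enlargement $M_r$ is the mapping with graph $\{\mathcal T_{M,\Omega}\le r\}$.

We state the auxiliary results for all core points, so that they also serve in Section 4. The first collects elementary computations of the kind used in [1, 4, 7].

**Lemma 6.** *Let $f:=\mathcal T_{M,\Omega}$, let $\bar z$ be a core point, and put $r:=f(\bar z)$ and $p:=f'(\bar z;\cdot)$. Let $\Sigma:=\operatorname{gph}M$ if $\bar z\in\operatorname{gph}M$, and $\Sigma:=\operatorname{gph}M_r$ otherwise. Let $\tilde T$ be the mapping with graph $K:=T(\Sigma;\bar z)$.*

1. *One has $\max\{p,0\}=\mathcal T_{\tilde T,\Omega}$ if and only if $p\le0$ on $K$. This holds whenever $p$ is l.s.c.*
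2. *If $r>0$ or $\Omega$ is bounded, then $\{p\le0\}\subset K$.*
3. *A functional $z^*=(x^*,y^*)$ belongs to $\partial f(\bar z)$ if and only if $\sigma_\Omega(-y^*)\le1$ and $\langle z^*,s-\bar z\rangle\le-r$ for all $s\in\operatorname{gph}M$.*

*Proof.* Put $W:=\{0\}\times\Omega$.

1. Let $\alpha>\max\{p(u),0\}$. For small $\tau>0$ we have $f(\bar z+\tau u)<r+\tau\alpha$. So there are $t\in[0,r+\tau\alpha)$ and $w\in W$ with $\bar z+\tau u+tw\in\operatorname{gph}M$. For $\delta:=\max\{t-r,0\}$, it follows that $\bar z+\tau u+\delta w\in\Sigma$. Hence $u+(\delta/\tau)w\in K$ with $\delta/\tau<\alpha$. This proves $\mathcal T_{\tilde T,\Omega}\le\max\{p,0\}$.

Convexity of $\Omega$ gives $f(\bar z-tw)\le r+t$ for $t\ge0$ and $w\in W$, so $p(-w)\le1$. If $p\le0$ on $K$ and $u+tw\in K$, then
$$p(u)\le p(u+tw)+tp(-w)\le t.$$
This gives the opposite inequality. Conversely, equality forces $p\le0$ on $K$, where $\mathcal T_{\tilde T,\Omega}$ vanishes. Finally, $p\le0$ always holds on $\mathbb R_+(\Sigma-\bar z)$, and it extends to $K$ when $p$ is l.s.c.

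2. Let $p(u)\le0$. By the first inequality above, $u+t_nw_n\in K$ for some $t_n\to0$ and $w_n\in W$. If $\Omega$ is bounded, this gives $u\in K$. If $r>0$, take $u_0\in\operatorname{gph}M-\bar z$, so that $p(u_0)\le-r$. For $\varepsilon>0$ we have $p(u+\varepsilon u_0)<0$, whence $u+\varepsilon u_0\in\mathbb R_+(\Sigma-\bar z)$. Again $u\in K$.

3. The subgradient inequality is equivalent to $\langle z^*,s-tw-\bar z\rangle\le t-r$ for all $s\in\operatorname{gph}M$, $t\ge0$, and $w\in W$. Taking $t=0$ and letting $t\to\infty$ gives the two conditions, and they are clearly sufficient. $\square$

**Proposition 7.** *The function $\mathcal T'_{M,\Omega}(\bar z;\cdot)$ is l.s.c. for every core point $\bar z$ in each of the following cases.*

1. *$\Omega=j(\Omega_0)$, where $G\ne\{0\}$ is Fréchet, $j:G\to F$ is continuous and linear, $\Omega_0\subset G$ is closed and convex, and $(E\times F,G)$ is admissible.*
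2. *$F\neq\{0\}$ is Fréchet, $\Omega$ is closed, and $(E,F)$ is admissible.*
3. *$(E\times F,\mathbb R)$ is admissible, and $\Omega$ is compact or finite-dimensional. If $E$ and $F$ are locally convex, weak compactness of $\Omega$ suffices.*

*Proof.* Put $f:=\mathcal T_{M,\Omega}$. Case 2 follows from case 1 and Lemma 5, with $G=F$. In cases 1 and 3 the pair $(E\times F,\mathbb R)$ is admissible. By Lemma 4, it suffices to prove that $f$ is l.s.c. at all core points.

In case 1, consider the closed convex cone
$$\Lambda:=\operatorname{cl}\{(tw,t):t>0,\ w\in\Omega_0\}\subset G\times\mathbb R_+.$$
Its section at height $t>0$ is $t\Omega_0$. The function $\gamma(w):=\inf\{t:(w,t)\in\Lambda\}$ is convex. It is l.s.c. because its sublevel sets are projections of closed sets along compact intervals. Put
$$v(x,y):=\inf_{w\in G}\,[\gamma(w)+\psi_{\operatorname{gph}M}(x,y+jw)].$$
Then $0\le v\le f$, and $v$ is l.s.c. at every core point by Lemma 3. It remains to show that $v(z)=f(z)$ at each core point $z$.

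Let $(w,t)\in\Lambda$ satisfy $z+(0,jw)\in\operatorname{gph}M$. Fix $\omega\in\Omega_0$ and $z_1\in\operatorname{gph}M-(0,j\omega)$. For $\theta\in(0,1)$, convexity of $\Lambda$ gives
$$(1-\theta)w+\theta\omega\in\big((1-\theta)t+\theta\big)\Omega_0.\tag{9}$$
Hence $f((1-\theta)z+\theta z_1)\le(1-\theta)t+\theta$. Letting $\theta\downarrow0$ yields $f(z)\le t$, and so $f(z)\le v(z)$.

In case 3, under either compactness assumption, the sets
$$\{f\le\alpha\}=\bigcap_{\beta>\alpha}\big(\operatorname{gph}M-\{0\}\times[0,\beta]\Omega\big),\qquad\alpha\ge0,$$
are closed. If $\Omega\ne\{0\}$ is finite-dimensional, repeat the proof of case 1 with $G:=\operatorname{span}\Omega$, $\Omega_0:=\operatorname{cl}\Omega$, and $\omega$ in the relative interior of $\Omega$. The pair $(E\times F,G)$ is admissible by Lemma 5. The choice of $\omega$ makes (9) valid with $\Omega$ in place of $\Omega_0$. $\square$

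The converse statements rest on two constructions.

**Lemma 8.** *Assume that $(E,\mathbb R)$ is not admissible. Let $e\in\Omega$ and $e^*\in F^*$ satisfy $\langle e^*,e\rangle=\sigma_\Omega(e^*)=1$. Then there is a mapping $M$ with nonempty values and $(0,0)\in\operatorname{gph}M$ such that $f:=\mathcal T_{M,\Omega}$ is finite and l.s.c., $f(0,-e)=1$, and $\{f'(\bar z;\cdot)\le0\}$ is not closed for either $\bar z=(0,0)$ or $\bar z=(0,-e)$.*

*Proof.* By Lemma 4, there are l.s.c. sublinear functions $p_n\ge0$ decreasing to a function $p$ that is not l.s.c. Put
$$\varphi(x):=\sup_n\,[p_n(x)-1/n],\qquad M(x):=\{y:\langle e^*,y\rangle\ge\varphi(x)\}.$$
The function $\varphi$ is finite, convex, and l.s.c., with $\varphi(0)=0$. With $g$ as in (6), we have $t^{-1}\varphi(th)=g(h,1/t)$, so (7) gives $\varphi'(0;\cdot)=p$.

Now $f(x,y)=\max\{\varphi(x)-\langle e^*,y\rangle,0\}$. At both points, the set in question is therefore $\{(h,k):p(h)\le\langle e^*,k\rangle\}$. Its intersection with $E\times\mathbb Re$ is a copy of the epigraph of $p$, which is not closed. $\square$

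**Example 9.** Let $E$ be the space of finitely supported sequences with the supremum norm. Take $F=\mathbb R$, $\Omega=[-1,1]$, and $p_n(x)=\sup_{m\ge n}|x_1+\dots+x_m|$ in the preceding construction. Then $p(x)=|\sum_ix_i|$ has dense kernel, so the tangent cone to $\operatorname{gph}M$ at the origin is $E\times\mathbb R_+$. Consequently,
$$\mathcal T'_{M,\Omega}(0;(h,k))=\max\Big\{\Big|\sum_ih_i\Big|-k,\,0\Big\},\qquad\mathcal T_{\tilde T_M,\Omega}(h,k)=\max\{-k,0\}.$$
This contradicts parts (3) and (4) of [1, Theorem 8]. The proof there uses the right-hand side of (4) for an arbitrary l.s.c. convex function at a core point, and the example shows that this step can fail.

For a Fréchet space $F\neq\{0\}$, fix a nonzero continuous seminorm $\|\cdot\|$ and let $\mathbb B$ be its closed unit ball. By the Hahn–Banach theorem, we can fix $e\in F$ and $e^*\in F^*$ with $\|e\|=\langle e^*,e\rangle=1$ and $|e^*|\le\|\cdot\|$. When $M$ has nonempty values, $\mathcal T_{M,\mathbb B}(x,y)=\inf_{u\in M(x)}\|u-y\|$ is finite everywhere.

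**Lemma 10.** *Let $F\ne\{0\}$ be Fréchet, and assume that $(E,F)$ is not admissible. Then there is a mapping $M$ with nonempty values and $(0,0)\in\operatorname{gph}M$ such that $f:=\mathcal T_{M,\mathbb B}$ has the following properties.*

1. *The function $f'((0,0);\cdot)$ is not l.s.c.*
2. *One has $f(0,-e)=1$, and $\{f'((0,-e);\cdot)\le0\}$ is not closed.*

*Proof.* By Lemma 8, we may assume that $(E,\mathbb R)$ is admissible. Put $G:=\ker e^*$. By Lemma 5, $(E,G)$ is not admissible. So there is an l.s.c. sublinear $g\ge0$ on $E\times G$ for which $v:=\inf_wg(\cdot,w)$ is not l.s.c. Define
$$M^n(x):=\{w+se:\ w\in G,\ s\ge g(x,nw)\},\qquad f_n:=\mathcal T_{M^n,\mathbb B}.$$
Each $M^n$ has nonempty values, and its graph is a closed convex cone. Hence $f_n$ is sublinear.

For $t\ge0$, we have $e^*\ge tv(h)$ on $M^n(th)$. Also, $t(w/n+g(h,w)e)\in M^n(th)$ for every $w\in G$. Therefore
$$1+tv(h)\le f_n(th,-e)\le1+tg(h,w)+t\|w\|/n.\tag{10}$$
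In particular, $f_n(0,-e)=1$. Put $q_n:=f_n'((0,-e);\cdot)$. By (10), $q_n(\cdot,0)\to v$ pointwise. Lemma 4 gives an index $n$ for which $q_n(\cdot,0)$ is not l.s.c. We take $M:=M^n$.

For $s\in\mathbb R$ and small $t>0$, homogeneity gives
$$f_n(th,-e+tse)=(1-ts)\,f_n\Big(\frac{th}{1-ts},-e\Big).$$
Hence $q_n(h,se)=q_n(h,0)-s$. The intersection of $\{q_n\le0\}$ with $E\times\mathbb Re$ is thus a copy of the nonclosed epigraph of $q_n(\cdot,0)$. This proves property 2.

If $f_n$ were l.s.c., then $q_n$ would be l.s.c. by the last assertion of Lemma 4. So $f_n=f_n'((0,0);\cdot)$ is not l.s.c., which proves property 1. $\square$

We can now prove the two theorems of this section. The first allows both spaces to be arbitrary, apart from the existence of one nonzero functional on $F$.

**Theorem 11.** *Let $E$ and $F$ be Hausdorff topological vector spaces with $F^*\neq\{0\}$. The following are equivalent.*

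1. *The pair $(E\times F,\mathbb R)$ is admissible.*
2. *Formula (2) holds for every $M$ with closed convex graph, every compact convex $\Omega$, and every core point $\bar z\in\operatorname{gph}M$.*
3. *Formula (3) holds for all such $M$, $\Omega$, and $\bar z$.*

*If $E$ and $F$ are locally convex, "compact" may be replaced by "weakly compact".*

*Proof.* On the graph, the directional derivative is nonnegative. Proposition 7 and Lemma 6 give $1\Rightarrow2\Rightarrow3$.

Assume 3. Choose $e\in F$ and $e^*\in F^*$ with $\langle e^*,e\rangle=1$, and identify $E\times F$ with $X\times\mathbb Re$, where $X:=E\times\ker e^*$. If $(X,\mathbb R)$ were not admissible, we could apply Lemma 8 to the spaces $X$ and $\mathbb Re$, with $\Omega=[-e,e]$. The resulting graph is also the graph of a mapping $E\rightrightarrows F$ with the same minimal time function. That mapping violates (3), since tangent cones are closed. Thus $(X,\mathbb R)$ is admissible, and Lemma 5 gives assertion 1. $\square$

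**Theorem 12.** *Let $E$ be a Hausdorff topological vector space and $F\neq\{0\}$ a Fréchet space. The following are equivalent.*

1. *The pair $(E,F)$ is admissible.*
2. *For every $M$ with closed convex graph, every closed convex $\Omega$, and every core point $\bar z\in\operatorname{gph}M$, the function $\mathcal T'_{M,\Omega}(\bar z;\cdot)$ is l.s.c. and satisfies (2).*
3. *The function $\mathcal T'_{M,\mathbb B}(\bar z;\cdot)$ is l.s.c. for every $M$ with closed convex graph and nonempty values, and every $\bar z\in\operatorname{gph}M$.*

*Under these conditions, and for the data in assertion 2, formula (3) holds if $\Omega$ is bounded. If $E$ is locally convex, then, with no boundedness assumption,*
$$\mathcal T'_{M,\Omega}(\bar z;u)=\sup\{\langle(x^*,y^*),u\rangle:(x^*,y^*)\in N(\operatorname{gph}M;\bar z),\ \sigma_\Omega(-y^*)\le1\}.\tag{11}$$

*Proof.* Proposition 7 and Lemma 6 give $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate, and Lemma 10 gives $3\Rightarrow1$. Formula (3) follows from parts 1 and 2 of Lemma 6. Formula (11) follows from part 3 of that lemma and (4). $\square$

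The statement in [1] does not require $\Omega$ to be closed. For normed $F$, the next corollary gives its exact range of validity.

**Corollary 13.** *Let $F\neq\{0\}$ be normed. Formula (2) holds for all $M$, all bounded convex $\Omega$, and all core points on the graph if and only if $\dim F<\infty$ and $(E,\mathbb R)$ is admissible.*

*Proof.* Sufficiency follows from Lemma 5, Proposition 7, and Lemma 6. Admissibility of $(E,\mathbb R)$ is necessary by Lemmas 6 and 8.

Suppose that $\dim F=\infty$. Choose linearly independent unit vectors $k,e_1,e_2,\dots$, and put $k_n:=k+e_n/n$. There are $y_n^*\in F^*$ vanishing at $k_1,\dots,k_n$ with $\langle y_n^*,k\rangle=n$. The set
$$D:=\{y:|\langle y_n^*,y\rangle|\le1\text{ for all }n\}$$
is closed, convex, and symmetric. The subspace $\mathbb R_+D$ contains every $k_n$ but not their limit $k$. Take a linear functional $\ell$ that vanishes on $D$ and satisfies $\ell(k)=1$.

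Let $M(x):=D$ and $\Omega:=\{y:\|y\|\le1,\ |\ell(y)|\le1\}$. Since $\Omega$ is absorbing, $\mathcal T_{M,\Omega}$ is finite. The vector $(0,k)$ is tangent to $\operatorname{gph}M$ at the origin, while $\mathcal T_{M,\Omega}(0,tk)\ge t$ for $t>0$. Hence (2) fails. $\square$

## 4. Points outside the Graph

Let $\bar z\notin\operatorname{gph}M$ be a core point, and put $r:=\mathcal T_{M,\Omega}(\bar z)$. Let $\tilde T_{M_r}$ be the mapping with graph $T(\operatorname{gph}M_r;\bar z)$. The counterparts of (2) and (3) are
$$\max\{\mathcal T'_{M,\Omega}(\bar z;\cdot),0\}=\mathcal T_{\tilde T_{M_r},\Omega},\tag{12}$$
$$T(\operatorname{gph}M_r;\bar z)=\{u:\mathcal T'_{M,\Omega}(\bar z;u)\le0\}.\tag{13}$$

The first identity of the next lemma is known under various hypotheses [4, 6, 7]. We include a proof that covers our setting.

**Lemma 14.** *If $\bar z$ is a core point and $r>0$, then*
$$\partial\mathcal T_{M,\Omega}(\bar z)=\{(x^*,y^*)\in N(\operatorname{gph}M_r;\bar z):\sigma_\Omega(-y^*)=1\},$$
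$$N(\operatorname{gph}M_r;\bar z)=\{0\}\cup\mathbb R_+\partial\mathcal T_{M,\Omega}(\bar z).$$

*Proof.* For $z^*=(x^*,y^*)$, put $\sigma:=\sigma_\Omega(-y^*)$ and $c:=\sup_{s\in\operatorname{gph}M}\langle z^*,s-\bar z\rangle$.

A subgradient $z^*$ is normal to the sublevel set $\operatorname{gph}M_r$, and Lemma 6 gives $c\le-r$ and $\sigma\le1$. Write $\bar z=s_n-t_n(0,\omega_n)$ with $s_n\in\operatorname{gph}M$, $\omega_n\in\Omega$, and $t_n\to r$. This yields $0\le c+r\sigma\le r(\sigma-1)$, so $\sigma=1$.

Conversely, let $z^*\in N(\operatorname{gph}M_r;\bar z)$. Since $\operatorname{gph}M-\{0\}\times[0,r]\Omega\subset\operatorname{gph}M_r$, we have $c\le0$ and $c+r\sigma\le0$. In particular, $\sigma<\infty$. If $\sigma>0$, then $z^*/\sigma$ is a subgradient by Lemma 6. If $\sigma\le0$, then $z^*\le0$ on the absorbing set $\operatorname{dom}\mathcal T_{M,\Omega}-\bar z$, so $z^*=0$. $\square$

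**Theorem 15.** *Let $E$ be a Hausdorff topological vector space and $F\ne\{0\}$ a Fréchet space. The following are equivalent.*

1. *The pair $(E,F)$ is admissible.*
2. *Formula (12) holds for every $M$ with closed convex graph, every closed convex $\Omega$, and every core point $\bar z\notin\operatorname{gph}M$.*
3. *Formula (13) holds for all such data with $r>0$.*
4. *Assertion 3 holds for $\Omega=\mathbb B$ and mappings with nonempty values.*

*If these conditions hold, $E$ is locally convex, and the data are as in assertion 3, then*
$$\mathcal T'_{M,\Omega}(\bar z;u)=\sup\{\langle(x^*,y^*),u\rangle:(x^*,y^*)\in N(\operatorname{gph}M_r;\bar z),\ \sigma_\Omega(-y^*)=1\},$$
$$N(\operatorname{gph}M_r;\bar z)=\mathbb R_+\partial\mathcal T_{M,\Omega}(\bar z).$$

*Proof.* Proposition 7 and Lemma 6 give $1\Rightarrow2\Rightarrow3$, and $3\Rightarrow4$ is immediate. If assertion 1 fails, Lemma 10 provides data for which the right-hand side of (13) is not closed. Hence $4\Rightarrow1$.

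When $E$ is locally convex, Proposition 7 and (4) show that the derivative is the support function of the subdifferential. In particular, the subdifferential is nonempty. Lemma 14 then gives the last two formulas. $\square$

Theorem 15 assumes neither calmness nor attainment of the minimal time, both of which occur in [1, Section 4]. Lemma 8 shows that lower semicontinuity of $\mathcal T_{M,\Omega}$, the hypothesis of [1, Theorem 12], does not by itself imply (13).

## 5. Applications: Barrelledness, Šmulian's Condition, and Property (C)

We first express admissibility in the dual spaces. Recall that these carry their weak\* topologies.

**Theorem 16.** *Let $E$ be locally convex and $F$ Fréchet, and let $P:E^*\times F^*\to F^*$ be the projection. Then $(E,F)$ is admissible if and only if $PQ$ is closed for every closed bounded convex set $Q\subset E^*\times F^*$.*

*Proof.* Assume admissibility, and let $b\in\operatorname{cl}(PQ)$. After translating $Q$, we may take $b=0$. The function $g:=\sigma_Q$ is finite, sublinear, and l.s.c., and $g(0,\cdot)\ge0$. Thus $g(x,y)\ge-g(-x,0)$, so $v:=\inf_yg(\cdot,y)$ is finite and sublinear. By Lemma 3 it is l.s.c., and therefore has a minorant $x^*\in E^*$. Then $(x^*,0)\le\sigma_Q$, and separation gives $(x^*,0)\in Q$.

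Conversely, let $g\ge0$ be l.s.c. and sublinear on $E\times F$, and put $v:=\inf_yg(\cdot,y)$. We have $g=\sigma_Q$ for the closed bounded convex set $Q:=\partial g(0)$. Fix $x\in E$ and $\alpha<v(x)$. The algebraic Hahn–Banach theorem gives a linear functional $\ell\le v$ with $\ell(x)=v(x)$.

Since $(\ell,0)\le\sigma_Q$, separation in the algebraic dual shows that $(\ell,0)$ is the pointwise limit of a net in $Q$. This net eventually lies in
$$Q_\alpha:=\{(x^*,y^*)\in Q:\langle x^*,x\rangle\ge\alpha\}.$$
Hence $0\in\operatorname{cl}(PQ_\alpha)=PQ_\alpha$. So some $x^*\in E^*$ satisfies $x^*\le v$ and $\langle x^*,x\rangle\ge\alpha$. Thus $v$ is a supremum of continuous linear functionals and is l.s.c. $\square$

We say that $E$ satisfies *Šmulian's condition* if every decreasing sequence of nonempty closed bounded convex subsets of $E^*$ has nonempty intersection. This is Šmulian's convex compactness (see [16]), applied to the weak\* topology. A locally convex space is *$\ell^\infty$-barrelled* if every bounded sequence in its dual is equicontinuous. A Banach space has *Corson's property* (C) if every family of closed convex subsets with empty intersection has a countable subfamily with empty intersection.

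We use three known facts.

- If $F$ is a separable Fréchet space or a weakly compactly generated (WCG) Banach space, every point in the closure of a bounded set $D\subset F^*$ is the limit of a sequence in $D$. In the first case bounded sets are metrizable. In the second, the dual ball is an Eberlein compact [16, 17]. Reflexive Banach spaces are WCG.
- In a sequentially complete locally convex space, every barrel absorbs every bounded set. This is the Banach–Mackey theorem [18].
- A Banach space $F$ has property (C) if and only if every point in the closure of a bounded set $D\subset F^*$ belongs to the closed convex hull of a countable subset of $D$. This is due to Pol [19].

**Theorem 17.**

1. *For a Hausdorff topological vector space $E$, the pair $(E,F)$ is admissible for every Banach space $F$ if and only if*
$$\text{every linear functional on }E\text{ that is bounded on some barrel is continuous.}\tag{14}$$
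*In that case $(E,F)$ is admissible for every $F$. For locally convex $E$, condition (14) means that the Mackey topology of $E$ is barrelled.*
2. *Let $E$ be locally convex, and let $F\ne\{0\}$ be a separable Fréchet space or a WCG Banach space. Then $(E,F)$ is admissible if and only if $E$ satisfies Šmulian's condition.*
3. *Let $E$ be metrizable and locally convex, and let $F\neq\{0\}$ be Fréchet. Then $(E,F)$ is admissible if and only if $E$ is barrelled.*
4. *A Banach space $F$ has property (C) if and only if $(E,F)$ is admissible for every $\ell^\infty$-barrelled space $E$.*

*Proof.* 1. Assume (14). Let $g\ge0$ be l.s.c. and sublinear on $E\times F$, and put $v:=\inf_yg(\cdot,y)$. Every linear minorant of $v$ is bounded on the barrel $\{x:g(\pm x,0)\le1\}$, so it is continuous. Since $v$ is the supremum of its linear minorants, it is l.s.c.

For the converse we use Mahowald's construction [11]. Let $\ell$ be bounded on a barrel $U$. Let $F$ be the completion of the normed space $E/\ker\rho_U$, with canonical map $J:E\to F$. Then $\ell=y^*\circ J$ for some $y^*\in F^*$.

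The graph of $J$ is closed. Indeed, if $x_i\to x$ and $Jx_i\to y$, lower semicontinuity of $\rho_U$ gives $\|Jx-Jz\|\le\|y-Jz\|$ for all $z\in E$. Letting $Jz\to y$ gives $Jx=y$.

Apply Lemma 2 to $C:=\{(x,y)\in\operatorname{gph}J:|\langle y^*,y\rangle|\le1\}$ with $a=0$. It shows that $\pi C=\{|\ell|\le1\}$ is closed. Hence $\ker\ell$ is closed, and $\ell$ is continuous.

Now let $E$ be locally convex. Under (14), the polar of a barrel in the algebraic dual is a compact subset of $E^*$, so the barrel is a Mackey neighborhood of zero. The converse follows because the Mackey topology has the same barrels and the same dual.

2. If $(E,F)$ is admissible, so is $(E,\mathbb R)$. Let $Q_n\subset E^*$ be decreasing, nonempty, closed, bounded, and convex. The function $\lim_n\sigma_{Q_n}$ is finite and sublinear, and it is l.s.c. by Lemma 4. It therefore has a continuous linear minorant, which belongs to every $Q_n$.

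Conversely, assume Šmulian's condition. Let $Q$ be as in Theorem 16 and $b\in\operatorname{cl}(PQ)$. Choose $(x_n^*,y_n^*)\in Q$ with $y_n^*\to b$, and put
$$Q_n:=\overline{\operatorname{co}}\{(x_m^*,y_m^*):m\ge n\},\qquad L_n:=\overline{\operatorname{co}}\{y_m^*:m\ge n\}.$$
The sets $L_n$ are compact because $F$ is barrelled, and $\bigcap_nL_n=\{b\}$. Since $Q_n\subset E^*\times L_n$, the projections of the sets $Q_n$ onto $E^*$ are closed. By Šmulian's condition they have a common point $x^*$. The sets $\{y^*:(x^*,y^*)\in Q_n\}\subset L_n$ are nonempty, compact, and decreasing. Their intersection must be $\{b\}$, so $(x^*,b)\in Q$.

3. Sufficiency follows from part 1. If $(E,F)$ is admissible, Lemma 4 shows that pointwise limits of sequences in $E^*$ are l.s.c. linear functionals, hence continuous. So $E^*$ is sequentially complete. By the Banach–Mackey theorem, its bounded subsets are uniformly bounded on bounded subsets of $E$. As $E$ is metrizable, they are equicontinuous. Thus $E$ is barrelled.

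4. Let $F$ have property (C) and let $E$ be $\ell^\infty$-barrelled. Take $Q$ as in Theorem 16 and $b\in\operatorname{cl}(PQ)$. By Pol's theorem, there is a countable set $Q_0\subset Q$ with $b\in\overline{\operatorname{co}}(PQ_0)$. The set $Q_0$ is equicontinuous, so $\overline{\operatorname{co}}\,Q_0$ is a compact subset of $Q$. Its projection contains $b$.

Suppose now that $F$ fails (C). There are a bounded set $D\subset F^*$ and a point $b$ of the compact set $L:=\operatorname{cl}D$ such that $b$ lies in the closed convex hull of no countable subset of $D$. Let $H$ be the space of signed Radon measures on $L$ that are concentrated on the closure of some countable subset of $D$. It separates the points of $C(L)$. Let $E$ be $C(L)$ with the Mackey topology of this pairing, so that $E^*=H$.

A bounded sequence in $H$ is norm bounded by the uniform boundedness principle. It is also concentrated on a single closure $L_0$ of a countable subset of $D$. The balls of measures on $L_0$ are compact convex symmetric subsets of $H$, hence equicontinuous. So $E$ is $\ell^\infty$-barrelled.

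Let $Q$ consist of the pairs $(\mu,y^*)\in H\times F^*$ for which $\mu$ is a probability measure and
$$\langle y^*,y\rangle=\int_L\langle a,y\rangle\,d\mu(a),\qquad\forall y\in F.$$
This set is closed, bounded, and convex, and $D\subset PQ$. Every point of $PQ$ lies in the closed convex hull of a countable subset of $D$. Hence $b\in\operatorname{cl}(PQ)\setminus PQ$, and $(E,F)$ is not admissible by Theorem 16. $\square$

By Theorems 12 and 15, each part of Theorem 17 characterizes the validity of the tangent formulas. In the following cases, points on the graph suffice.

**Corollary 18.** *Let $E$ be locally convex and $F\neq\{0\}$ Fréchet. Consider the assertion that (2) holds for all $M$, all closed convex $\Omega$, and all core points on the graph.*

1. *If $E$ is metrizable, the assertion holds exactly when $E$ is barrelled.*
2. *If $F$ is separable or is a WCG Banach space, it holds exactly when $E$ satisfies Šmulian's condition.*

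*Proof.* Sufficiency follows from Theorems 12 and 17. Conversely, Lemmas 6 and 8, with $\Omega=[-e,e]$, show that the assertion forces $(E,\mathbb R)$ to be admissible. Apply Theorem 17 to this pair. $\square$

The next corollary covers noncompact dynamics without local convexity of either space.

**Corollary 19.** *Assume that $E$ and $F$ both satisfy (14), as all Baire topological vector spaces do. Let $\Omega$ be bounded, convex, and sequentially complete. Then (2) and (3) hold at all core points on the graph, and (12) and (13) hold at all core points outside it.*

*Proof.* Restricting functionals to the two factors shows that $E\times F$ satisfies (14). So $(E\times F,G)$ is admissible for every $G$. By Lemma 6, it suffices to verify a case of Proposition 7. If $\Omega=\{0\}$, case 3 applies.

Otherwise, let $D:=[0,1]\Omega-[0,1]\Omega$, and give $G:=\operatorname{span}D$ the norm $\rho_D$. Since $D$ is bounded, the inclusion $G\to F$ is continuous. The set $\Omega$ is sequentially closed in $F$, hence closed in $G$.

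If $a_n\in\Omega$, $c_n\ge0$, and $\sum c_n=1$, the points $\sum_{n\le N}c_na_n+(\sum_{n>N}c_n)a_1$ form a Cauchy sequence in $\Omega$. Thus $\sum c_na_n$ converges in $F$ to a point of $\Omega$. It follows that, for $d_n\in D$, the series $\sum_{n\ge1}2^{-n}d_n$ converges in $F$ to a point of $D$, with $N$th remainder in $2^{-N}D$. So $G$ is a Banach space, and case 1 applies. $\square$

We close with an example in which the theorems apply although no compatible topology makes the minimal time function continuous.

**Example 20.** Let $H$ be the space of signed Radon measures on $[0,\omega_1]$ that are concentrated on $[0,\alpha]$ for some $\alpha<\omega_1$. Give $E:=C[0,\omega_1]$ the Mackey topology with dual $H$. As in the proof of Theorem 17, $E$ is $\ell^\infty$-barrelled. Theorems 12 and 15 therefore apply with every nonzero Banach space $F$ that has property (C).

Evaluation at $\omega_1$ is discontinuous on $E$ and is dominated by $\|\cdot\|_\infty$. So this norm is unbounded on every nonempty open set. For $F=\mathbb R$, $\Omega=[-1,1]$, and $M(x)=[\|x\|_\infty,\infty)$, the graph is closed and convex, and
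$$\mathcal T_{M,\Omega}(x,y)=\max\{\|x\|_\infty-y,0\}$$
is finite and nowhere continuous. Nevertheless, (2), (3), and (11) hold at every point of the graph, and (12) and (13) hold at every other point.
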